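\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calT}{\mathcal T}
\newcommand{\calU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}

\title{On the Byzantine Fault Tolerance of signSGD in High Dimension:\\ Beating the Majority Vote with the Same Bits}
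\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
signSGD with majority vote is known to converge against omniscient, colluding adversaries. However, the guarantees that improve with the number $Q$ of workers need a condition on the accuracy of honest signs that fails near critical points, and the unconditional guarantee does not improve with $Q$. We keep the workers and the one-bit messages unchanged, and replace the vote by a stateless polynomial-time rule. For every adversarial fraction $\alpha<1/2$, and with no accuracy condition, the noise term of the convergence rate becomes, up to a factor that stays bounded away from the breakdown point,
\[
\frac{\|\sigma\|_1}{\sqrt n}\left(\frac1{\sqrt Q}+\min\left\{\alpha,\sqrt{\frac{\alpha}{r}}\right\}\right).
\]
Here $n$ is the mini-batch size, $\sigma$ is the vector of noise levels, and $r\ge1$ is an effective dimension of the noise. The adversary-free rate is thus recovered as soon as $r$ reaches the number of adversaries, whereas majority vote stalls at order $\alpha\|\sigma\|_1/\sqrt n$ however large $r$ and $Q$ are. For fixed $\alpha$, no stateless rule substituted for ours has a noise term of smaller order, even with full-precision gradients. Finally, our rule needs no knowledge of $r$ when $\alpha<1/3$, and we prove that this threshold is sharp for rules that read signs.
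\end{abstract}

\section{Introduction}

Training a model on many machines requires them to exchange a great deal of data, and it exposes the model to any machine that misbehaves~\cite{lamport,krum}. signSGD with majority vote~\cite{bwaa,bzaa} addresses both problems. Each of $Q$ workers sends one bit per coordinate, the sign of its stochastic gradient, and the server returns the majority. Without adversaries, the noise term of the convergence rate decreases as $1/\sqrt Q$. This \emph{linear speedup} is the reason to use many workers.

Mengoli, Moll, Strozzi and El-Mhamdi~\cite{mmse} study a fraction $\alpha$ of omniscient, colluding adversaries (see also~\cite{am}). For $K$ rounds and mini-batch size $n=K$, their main result, Theorem~3.7, has the form
\begin{equation}\label{eq:old}
\frac1K\sum_{k<K}\E\|g_k\|_1\le\frac2{\sqrt K}\left[\sqrt{\|L\|_1\Delta}+c(\alpha,p)\frac{\|\sigma\|_1}{\sqrt Q}\right]
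\qquad\text{if }\alpha<1-\frac1{2p}.
\end{equation}
Here $g_k$ is the true gradient, $L$ and $\sigma$ measure smoothness and noise, $\Delta$ is the initial gap, and $p$ is the probability that an honest sign is correct. But $p$ depends on the iterate and on the coordinate. With Gaussian noise, the condition fails as soon as one gradient coordinate falls below $\alpha\sigma_i/\sqrt n$. Paz, Danjou and El Mhamdi~\cite{pde} recently proved convergence for every $\alpha<1/2$, with a noise term that has no speedup in $Q$. They also showed that no deterministic binary rule has a better worst-case robustness coefficient than majority vote.

Two questions remain. Can the speedup in~\eqref{eq:old} be had without the condition on $p$? And, as asked at the end of~\cite{mmse}, how much robustness does signSGD lose in high dimension, beyond what any scheme must lose? We answer both for stateless servers, in terms of an effective dimension $r$ of the noise. The value $r=1$ is always valid, and $r=d$ is valid for $d$ independent coordinates with equal noise levels.

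\begin{itemize}
\item \textbf{A better vote.} Our \emph{screened vote} achieves the noise term displayed in the abstract for every $\alpha<1/2$ and every $n$ (Theorem~\ref{thm:main}). If $r\ge\alpha Q$, this is~\eqref{eq:old} with no condition on $p$.
\item \textbf{The loss due to majority vote.} For fixed $\alpha$, in units of $\|\sigma\|_1/\sqrt n$, the noise term of majority vote has order $1$ (Proposition~\ref{prop:mv}). That of the best stateless rule has order $1/\sqrt{\min\{Q,r\}}$, whether the rule receives signs or real vectors (Theorem~\ref{thm:lower}). The loss is a factor $\sqrt{\min\{Q,r\}}$, and it is caused by the vote rather than by the compression.
\item \textbf{A threshold at one third.} For $\alpha<1/3$ our rule adapts to $r$ without knowing it. For $\alpha>1/3$ no stateless rule on signs can do so (Theorem~\ref{thm:third}).
\end{itemize}

Section~\ref{sec:model} gives the model and the algorithm, and Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:compare} compares them with earlier work and credits the tools we borrow. Section~\ref{sec:conclusion} concludes and lists the limitations.

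\section{Model}\label{sec:model}

We minimize $f:\R^d\to\R$, with gradient $g(x)$, and write $g_k=g(x_k)$. In each round, an honest worker $w$ averages $n$ fresh stochastic gradients into $\tilde g_w$ and sends $s_w=\sign(\tilde g_w)\in\{\pm1\}^d$. Throughout, $\sign(0)$ is an independent fair sign. Plain majority vote returns $\sign(O)$, where $O$ is the sum of all $Q$ messages. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$Q,\ B,\ M$ & Numbers of workers, of adversaries ($B=\alpha Q$) and of honest workers ($M=Q-B$).\\
$\mu,\ \bar s$ & Expectation of an honest sign vector, and average of the $M$ honest sign vectors.\\
$\calU$ & The box $\{u\in\R^d:|u_i|\le\sigma_i\text{ for all }i\}$.\\
$\|z\|_\sigma$ & The weighted norm $\sum_i\sigma_i|z_i|=\max_{u\in\calU}\ip uz$.\\
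$|a|,\ a(S)$ & Total of non-negative weights $a_j$, and their total over a set $S$.\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}[Omniscient Adversaries]
A set $\calB$ of $B$ workers, with $1\le B<Q/2$, is adversarial. These workers know $f$, the oracle, the server's rule, the past, and the current stochastic gradients of the honest workers. They jointly send any messages they like. The server knows $B$ but not $\calB$.
\end{definition}

To bias many coordinates at once, adversaries must push together in some direction. When the noise has many degrees of freedom, honest workers do not do this in any direction. The server therefore looks for a direction in which the workers disagree strongly, and lowers the weights of the pairs that disagree.

The server first forms $q$ fixed disjoint groups of $m$ workers, where
\[
m=\max\{1,\lfloor Q/(6B)\rfloor\},\qquad q=\lfloor Q/m\rfloor .
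\]
If $m=1$ then $q=Q$ and $Q<12B$. If $m\ge2$ then $q\ge6B$ and $Q/(12B)\le m\le Q/6$. In both cases,
\begin{equation}\label{eq:groups}
B/q\le\max\{\alpha,1/6\},\qquad qm\ge5Q/6,\qquad 1/m\le12\alpha .
\end{equation}
Let $y_j\in[-1,1]^d$ be the average message of group $j$. Call a matrix $U\in\R^{d\times d}$ \emph{admissible} if its $i$th column has Euclidean norm at most $\sigma_i$ for every $i$. For weights $a\in[0,1]^q$, define
\[
t_j(a,U)=\frac1{|a|}\sum_{l=1}^q a_l\|U(y_j-y_l)\|_2,\qquad \Phi(a,U)=\sum_{j=1}^qa_jt_j(a,U),
\]
with $\Phi(0,U)=0$. The rule has two modes, each with a margin $\gamma$:
\begin{align*}
\text{\emph{agnostic} mode, for }\alpha<1/3:&\qquad \gamma=\min\{1/2,\,1-3\alpha\},\quad\text{so that }\gamma q\le q-3B;\\
\text{\emph{calibrated} mode, for }\alpha<1/2:&\qquad \gamma=\min\{1/2,\,1-2\alpha\},\quad\text{so that }\gamma q\le q-2B.
\end{align*}

\begin{algorithm}[ht]
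\caption{\textsc{signSGD} with screened vote (round $k$).}\label{alg}
\begin{algorithmic}
\Require learning rate $\eta$, mini-batch size $n$, and, in calibrated mode only, a threshold $\theta\ge0$.
\State \textbf{on} each honest worker $w$: \textbf{push} $s_w=\sign(\tilde g_w)$ \textbf{to} server
\State \textbf{on} server: compute $O$ and $y_1,\dots,y_q$, and set $a\gets(1,\dots,1)$
\Loop
\State find an admissible $U$ such that $\phi:=\Phi(a,U)$ is at least half of its maximum over $U$
\State record $(a,\phi)$, and leave the loop if $\phi=0$
\State $t_j\gets t_j(a,U)$ for all $j$, and $t_{\max}\gets\max\{t_j:a_j>0\}$
\State $a_j\gets a_j(1-t_j/t_{\max})$ for all $j$
\EndLoop
\State \emph{agnostic mode:} among the records with $|a|\ge B+\gamma q/2$, select one with the least $\phi$
\State \emph{calibrated mode:} select the first record with $\phi\le\theta$
\State $\hat\mu\gets\sum_ja_jy_j/|a|$ for the selected weights ($\hat\mu\gets0$ if $a=0$)
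\State for each $i$: $o_i\gets\sign(O_i)$ if $|O_i|>B$, and $o_i\gets\sign(\hat\mu_i)$ otherwise
\State \textbf{push} $o$ \textbf{to} each worker
\State \textbf{on} every worker: $x_{k+1}\gets x_k-\eta o$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} sends one bit per coordinate in each direction, and the server keeps nothing from one round to the next. Every update sets a positive weight to zero, so there are at most $q$ updates per round. Writing $\|Uz\|_2=\max_{\|v\|_2\le1}\ip v{Uz}$ shows that maximizing $\Phi(a,\cdot)$ is a semidefinite program of order $q^2+d$, namely the Grothendieck relaxation used in~\cite{an}. The server thus runs in polynomial time.

\section{Analysis}\label{sec:analysis}

We first bound the effect of an arbitrary attack on $\hat\mu$, then turn this bound into a convergence rate, and finally show that the rate cannot be improved by changing the rule.

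\subsection{Assumptions}

We use the four assumptions of~\cite{bzaa,mmse}, in coordinate-wise form. The constants $\Delta$, $L_i$ and $\sigma_i$ are positive.

\begin{assumption}[Lower Bound]\label{a1}
$f(x_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Smoothness]
$f(y)\le f(x)+\ip{g(x)}{y-x}+\frac12\sum_iL_i(y_i-x_i)^2$ for all $x,y$.
\end{assumption}
\begin{assumption}[Variance Bound]
Each oracle call at $x$ returns an independent unbiased estimate of $g(x)$ whose $i$th coordinate has variance at most $\sigma_i^2$.
\end{assumption}
\begin{assumption}[Unimodal, Symmetric Noise]\label{a4}
Each coordinate of this estimate is unimodal and symmetric about its mean.
\end{assumption}

These assumptions allow any dependence between coordinates. We measure that dependence as follows.

\begin{definition}[Sign Dimension]\label{def:r}
The oracle has \emph{sign dimension at least $r$} if, at every $x$, an honest sign vector $s$ satisfies
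\[
\Var\ip us\le\|\sigma\|_1^2/r\qquad\text{for all }u\in\calU .
\]
\end{definition}

\begin{lemma}[Values of the Sign Dimension]\label{lem:r}
One can always take $r=1$. If the noise coordinates are independent, one can take $r=\|\sigma\|_1^2/\|\sigma\|_2^2$. If the noise is Gaussian with correlation matrix $R$, one can take
\[
r=r_R:=\frac2\pi\cdot\frac{\|\sigma\|_1^2}{\max_{u\in\calU}u^\top Ru}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:r}. For equal noise levels, $r_R\ge\frac2\pi d/\|R\|_{\rm op}$, which is the effective rank of $R$ up to a constant.

\subsection{Bounding the Damage of Any Attack on the Screened Vote}

Fix a round. Let $\calH$ be the set of groups that contain no adversary, and let $\calC$ be the remaining groups, so $|\calC|\le B$. The \emph{spread} of the honest groups is
\[
\Lambda=\max_{u\in\calU}\sum_{j\in\calH}|\ip u{y_j-\mu}| .
\]
We use Grothendieck's inequality, whose constant is less than $2$ (see~\cite{an}), in the following form. For every admissible $U$ and every finite family of vectors $z_p\in\R^d$,
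\begin{equation}\label{eq:groth}
\sum_p\|Uz_p\|_2\le2\max_{u\in\calU}\sum_p|\ip u{z_p}| .
\end{equation}

\begin{theorem}[Damage to the Screened Vote]\label{thm:damage}
Let $\Lambda^*\ge\Lambda$. Run the server in agnostic mode, or in calibrated mode with $\theta=8\Lambda^*/\gamma$. Whatever the adversaries send,
\[
\|\hat\mu-\mu\|_\sigma\le\frac{18\Lambda^*}{\gamma^2q}.
\]
In calibrated mode, the selected weights also satisfy $a(\calH)-a(\calC)\ge\gamma q/2$.
\end{theorem}

\begin{proof}
\emph{Step 1: the honest lead survives.} Consider an update made when $\phi>8\Lambda^*/\gamma$. It removes weight $a_jt_j/t_{\max}$ from group $j$, and $\phi/t_{\max}$ in total. A pair with one group in $\calH$ and one in $\calC$ contributes equally to the two sums below. By~\eqref{eq:groth} and the triangle inequality through $\mu$,
\[
\sum_{j\in\calH}a_jt_j-\sum_{j\in\calC}a_jt_j
\le\frac1{|a|}\sum_{j,l\in\calH}a_ja_l\|U(y_j-y_l)\|_2
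\le\frac{2}{|a|}\cdot2a(\calH)\Lambda\le4\Lambda\le\frac\gamma2\phi .
\]
So the lead $a(\calH)-a(\calC)$ drops by at most $\gamma/2$ times the weight removed. The lead starts at $q-2B$ or more, and the total weight removed is at most $q$. Let $a^*$ be the weights of the first record with $\phi\le8\Lambda^*/\gamma$, which exists because the last record has $\phi=0$. Then
\begin{equation}\label{eq:lead}
a^*(\calH)-a^*(\calC)\ge q-2B-\gamma q/2 .
\end{equation}

\emph{Step 2: the selected record.} The calibrated mode selects $a^*$, and the right side of~\eqref{eq:lead} is at least $\gamma q/2$. In agnostic mode the right side is at least $B+\gamma q/2$, so $a^*$ is one of the candidates, and every candidate has $a(\calH)\ge|a|-B\ge\gamma q/2$. In both modes the selected record therefore satisfies
\[
\phi\le8\Lambda^*/\gamma\qquad\text{and}\qquad a(\calH)\ge\gamma q/2 .
\]

\emph{Step 3: the error.} Since $\sum_{j,l\in\calH}a_ja_l(y_l-y_j)=0$, we have
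\[
a(\calH)(\hat\mu-\mu)=\sum_{j\in\calH}a_j(y_j-\mu)+\frac1{|a|}\sum_{j\in\calH}\sum_{l\in\calC}a_ja_l(y_l-y_j).
\]
Take the inner product with $u\in\calU$. The first sum contributes at most $\Lambda$. Let $U_u$ be the admissible matrix whose first row is $u$ and whose other rows vanish. Each pair appears twice in $\Phi$, so the second term contributes at most $\Phi(a,U_u)/2\le\phi$. Hence
\[
\|\hat\mu-\mu\|_\sigma\le\frac{\Lambda+\phi}{a(\calH)}\le\frac{9\Lambda^*/\gamma}{\gamma q/2}.\qedhere
\]
\end{proof}

\subsection{Convergence of signSGD with Screened Vote}

In the next two lemmas the current iterate is fixed. Put
\[
\delta=\frac1{\sqrt Q}+\sqrt{\frac\alpha r}.
\]

\begin{lemma}[Spread of the Honest Votes]\label{lem:spread}
If the sign dimension is at least $r$, then $\E\Lambda\le\frac72q\|\sigma\|_1\delta$.
\end{lemma}

\begin{proof}
The vectors $\xi_j=y_j-\mu$, $j\in\calH$, are independent and centered. Their coordinates have variance at most $1/m$, and $\E|\ip u{\xi_j}|\le\|\sigma\|_1/\sqrt{rm}$ for all $u\in\calU$. Let $\omega_j$ be independent fair signs. Symmetrization, followed by the contraction principle for the $1$-Lipschitz map $|\cdot|$~\cite[Chapter~11]{blm}, gives
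\[
\E\Lambda-\frac{q\|\sigma\|_1}{\sqrt{rm}}
\le2\,\E\max_{u\in\calU}\sum_{j\in\calH}\omega_j|\ip u{\xi_j}|
\le2\,\E\Big\|\sum_{j\in\calH}\omega_j\xi_j\Big\|_\sigma
\le2\|\sigma\|_1\sqrt{\frac qm}.
\]
By~\eqref{eq:groups}, $\E\Lambda\le q\|\sigma\|_1\big(\sqrt{12\alpha/r}+2\sqrt{6/(5Q)}\big)\le\frac72q\|\sigma\|_1\delta$.
\end{proof}

An accurate estimate of $\mu$ does not suffice for descent. Signs saturate, so one coordinate can carry almost all of the gradient while counting for little in $\|\hat\mu-\mu\|_\sigma$. The rule must also never overturn a nearly unanimous honest vote. This is condition (i) below.

Call coordinate $i$ \emph{wrong} if $g_io_i<0$, and let $W=\sum_{i\text{ wrong}}|g_i|$. For $g_i\ne0$, write $\varepsilon_i=\sign(g_i)$ and $D_i=\max\{0,\varepsilon_i(\mu_i-\bar s_i)\}$.

\begin{lemma}[Cost of Wrong Signs]\label{lem:cost}
Let $0<\kappa\le1$ and $\bar e\ge0$. Suppose that, on an event $\calE$, there is a random vector $e\in[0,\infty)^d$ with $\|e\|_\sigma\le\bar e$ such that every wrong coordinate satisfies
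\[
\textnormal{(i)}\quad\varepsilon_i\bar s_i\le1-\kappa,\qquad\qquad\textnormal{(ii)}\quad\varepsilon_i\mu_i\le D_i+e_i .
\]
Then
\[
\E[W\one_\calE]\le\frac1{\sqrt n}\left(\frac{3\|\sigma\|_1}{\kappa\sqrt Q}+\sqrt{\frac8\kappa}\,\bar e\right).
\]
\end{lemma}

\begin{proof}
Fix $i$ and assume by symmetry that $g_i>0$. Let $S=\sqrt n\,g_i/\sigma_i$, and let $p=(1+\mu_i)/2$ be the probability of a correct honest sign. Convolution preserves symmetric unimodality (Wintner's theorem, see~\cite{dj}), so Assumption~\ref{a4} holds for the mini-batch average. Gauss's inequality, in the form given in~\cite[Lemma~3.6]{mmse}, then yields
\begin{equation}\label{eq:gauss}
2p-1\ge\frac S{\sqrt{4+S^2}} .
\end{equation}
Since $\bar s_i-\mu_i$ is centered, $\E D_i=\frac12\E|\bar s_i-\mu_i|\le\frac12\sqrt{(1-\mu_i^2)/M}$. Let $I$ be the indicator that $\calE$ holds and $i$ is wrong.

\emph{Case 1: $S^2\le4/\kappa$.} By~\eqref{eq:gauss}, $S\le\sqrt{8/\kappa}\,\mu_i$. So (ii) gives $SI\le Z+\sqrt{8/\kappa}\,e_i\one_\calE$, where $Z=\sqrt{8/\kappa}\,D_i$ has $\E Z\le\sqrt{2/(\kappa M)}$.

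\emph{Case 2: $S^2>4/\kappa$.} Chebyshev's inequality gives $1-p\le1/S^2$. Hence $\mu_i>1-\kappa/2$ and $1-\mu_i^2\le4/S^2$. By (i), $I=1$ forces $D_i\ge\kappa/2$. So $SI\le Z$, where now $Z=2SD_i/\kappa$ has $\E Z\le2/(\kappa\sqrt M)$.

In both cases $\E Z\le3/(\kappa\sqrt Q)$, because $M\ge Q/2$. Multiply by $\sigma_i/\sqrt n$ and sum over $i$.
\end{proof}

\begin{theorem}[Non-convex Convergence Rate of the Screened Vote]\label{thm:main}
Let Assumptions~\ref{a1} to~\ref{a4} hold, and let the sign dimension be at least $r$. For any $n,K\ge1$, run Algorithm~\ref{alg} for $K$ rounds with $\eta=\sqrt{\Delta/(\|L\|_1K)}$ in one of two ways:
\begin{itemize}
\item[(a)] for $\alpha<1/3$, in agnostic mode, which does not use $r$;
\item[(b)] for $\alpha<1/2$, in calibrated mode with $\theta=224\,q\|\sigma\|_1\delta/\gamma$.
\end{itemize}
Then, against any omniscient adversaries and with $C=7000$,
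\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\|g_k\|_1\le2\sqrt{\frac{\|L\|_1\Delta}K}
+\frac C{\gamma^{5/2}}\frac{\|\sigma\|_1}{\sqrt n}\left(\frac1{\sqrt Q}+\min\left\{\alpha,\sqrt{\frac\alpha r}\right\}\right).
\end{equation}
\end{theorem}

\begin{proof}
Condition on the past at the start of a round. Let $\Lambda^*=28q\|\sigma\|_1\delta$ and $\calE=\{\Lambda\le\Lambda^*\}$. By Lemma~\ref{lem:spread} and Markov's inequality, $\Prob(\calE)\ge7/8$. On $\calE$, Theorem~\ref{thm:damage} applies in both modes and gives $\|\hat\mu-\mu\|_\sigma\le504\|\sigma\|_1\delta/\gamma^2$. We check the conditions of Lemma~\ref{lem:cost} with
\[
\kappa=\gamma/3,\qquad e_i=\min\{2B/M,\ |\hat\mu_i-\mu_i|\}.
\]
Let $i$ be wrong, with $g_i>0$ by symmetry. Note that $M\bar s_i\le O_i+B$.

If $|O_i|>B$, then $O_i<-B$ and so $\bar s_i<0$. This gives both (i) and (ii).

Otherwise $\bar s_i\le2B/M$ and $\hat\mu_i\le0$. The first inequality gives $\mu_i\le D_i+2B/M$ and the second gives $\mu_i\le|\hat\mu_i-\mu_i|$, so (ii) holds. In agnostic mode, (i) follows from
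\[
\bar s_i\le\frac{2B}M=1-\frac{Q-3B}M\le1-\gamma .
\]
In calibrated mode, the honest lead from Theorem~\ref{thm:damage} gives
\[
0\ge\sum_ja_jy_{j,i}\ge a(\calH)-a(\calC)-\sum_{j\in\calH}(1-y_{j,i})\ge\frac{\gamma q}2-\frac Mm(1-\bar s_i).
\]
By~\eqref{eq:groups}, $1-\bar s_i\ge\gamma qm/(2M)\ge\gamma/3$, which is (i).

Let $\Psi=Q^{-1/2}+\min\{\alpha,\sqrt{\alpha/r}\}$. On $\calE$,
\[
\|e\|_\sigma\le\|\sigma\|_1\min\{4\alpha,\ 504\delta/\gamma^2\}\le504\|\sigma\|_1\Psi/\gamma^2 .
\]
Since $\sqrt{8/\kappa}\le5/\sqrt\gamma$, Lemma~\ref{lem:cost} gives $\E[W\one_\calE]\le\bar W:=2529\gamma^{-5/2}\|\sigma\|_1\Psi/\sqrt n$. Outside $\calE$ we use $W\le\|g_k\|_1$. Thus the conditional expectation of $W$ is at most $\bar W+\|g_k\|_1/8$.

Smoothness and $\ip{g_k}o=\|g_k\|_1-2W$ give
\begin{equation}\label{eq:descent}
f(x_{k+1})\le f(x_k)-\eta\|g_k\|_1+2\eta W+\tfrac12\eta^2\|L\|_1 .
\end{equation}
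Taking expectations and summing over $k$,
\[
\frac34\cdot\frac1K\sum_{k<K}\E\|g_k\|_1\le\frac\Delta{\eta K}+\frac{\eta\|L\|_1}2+2\bar W=\frac32\sqrt{\frac{\|L\|_1\Delta}K}+2\bar W .
\]
This proves~\eqref{eq:main}, since $\frac83\cdot2529<7000$.
\end{proof}

\paragraph{Linear Speedup.} Suppose $r\ge B$ or $B\le\sqrt Q$. With $n=K$ and $N=K^2$ oracle calls per worker, \eqref{eq:main} gives
\[
\left[\frac1K\sum_{k<K}\E\|g_k\|_1\right]^2\le\frac4{\sqrt N}\left[\frac C{\gamma^{5/2}}\frac{\|\sigma\|_1}{\sqrt Q}+\sqrt{\|L\|_1\Delta}\right]^2 .
\]
This is the rate of~\cite{mmse}, with $p$ removed from both the hypothesis and the constant.

\paragraph{Few Workers or Small Batches.} One may keep the iterate fixed for $h$ rounds, where $h$ divides $K$, and screen the $hQ$ messages together. The theorem then applies with $(hQ,hB,K/h)$ in place of $(Q,B,K)$. As $h$ and $K/h$ grow, only the last term of~\eqref{eq:main} remains. For independent coordinates it is at most $C\gamma^{-5/2}\sqrt\alpha\,\|\sigma\|_2/\sqrt n$. The $\ell_2$ norm of $\sigma$ has replaced the $\ell_1$ norm, even with three workers.

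\paragraph{Asymmetric Noise.} Assumption~\ref{a4} enters only through~\eqref{eq:gauss}. If~\eqref{eq:gauss} holds up to an additive error $\zeta$, Case~1 of Lemma~\ref{lem:cost} holds with $e_i+\zeta$ in place of $e_i$, and~\eqref{eq:main} gains the term $14\zeta\|\sigma\|_1/\sqrt{\gamma n}$. The value $\zeta=2$ is always valid, so convergence with $n=K$ needs no assumption on the shape of the noise. If the standardized third absolute moments are at most $\chi$, the Berry--Esseen theorem allows $\zeta=2\chi/\sqrt n$, as in the analysis of the median in~\cite{yin}. The extra term is then of lower order in $n$.

\subsection{Limits of Majority Vote and of Every Stateless Rule}

In all the lower bounds, $x_0=0$, $\sigma_i=1$ and $L_i=L_0$ for every $i$, and $L_0\Delta\ge16d/n$. In particular $\|\sigma\|_1=d$. We write $F$ for the standard normal distribution function. The Huber function $\varphi_b(z)$ equals $z^2/(2b)$ for $|z|\le b$ and $|z|-b/2$ otherwise.

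\begin{proposition}[Noise Term of Plain Majority Vote]\label{prop:mv}
Under Assumptions~\ref{a1} to~\ref{a4}, for every $\alpha<1/2$ and with $\eta$ as in Theorem~\ref{thm:main}, plain majority vote satisfies
\[
\frac1K\sum_{k<K}\E\|g_k\|_1\le\frac32\sqrt{\frac{\|L\|_1\Delta}K}+\frac{\|\sigma\|_1}{\sqrt n}\left(\frac6{(1-2\alpha)\sqrt Q}+\frac{12\alpha}{\sqrt{1-2\alpha}}\right).
\]
Conversely, with independent standard Gaussian noise, there are an objective and an attack such that $\E\|g_k\|_1\ge\alpha\|\sigma\|_1/(4\sqrt n)$ for every $k$ and every deterministic learning rate schedule.
\end{proposition}

The proof is in Appendix~\ref{app:mv}. The second claim shows that the condition on $p$ cannot be dropped from~\eqref{eq:old} while keeping majority vote.

We now allow any other rule. A \emph{stateless rule} is a measurable, possibly randomized map $A$ from the $Q$ messages of a round to $[-1,1]^d$. It is used in the update $x_{k+1}=x_k-\eta A$ with $0<\eta\le\sqrt{\Delta/(\|L\|_1K)}$. The rule may depend on all the parameters and may treat different workers differently. Unless stated otherwise, honest workers send it their full mini-batch gradients.

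We say that $A$ \emph{stalls at level $G$} if there are an instance satisfying Assumptions~\ref{a1} to~\ref{a4} and omniscient adversaries such that, with probability at least $3/4$, $\|g_k\|_1\ge G$ for all $k<K$. The left side of~\eqref{eq:main} is then at least $3G/4$.

\begin{lemma}[From One Round to a Whole Run]\label{lem:stall}
Fix an additive noise law and a vector $g\ne0$ with $16\|g\|_2^2\le L_0\Delta$. Suppose that, when the true gradient is $g$, some fixed set of $B$ adversaries can ensure $\E\ip gA\le\|g\|_1/\sqrt K$. Then $A$ stalls at level $\|g\|_1$ with this noise.
\end{lemma}

\begin{proof}
Let $b=\|g\|_2^2/L_0\le\Delta/16$ and $f(x)=\varphi_b(\ip gx+\Delta)$. This function is $L_0$-smooth and non-negative, and $f(0)\le\Delta$. Its gradient is $g$ on the half-space $\ip gx+\Delta\ge b$. Until the iterates leave this half-space, the values $\ip gA$ follow an i.i.d.\ sequence bounded in absolute value by $\|g\|_1$. By Kolmogorov's maximal inequality, with probability at least $3/4$, its first $K$ partial sums are all at most $3\sqrt K\|g\|_1$. Now
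\[
3\eta\sqrt K\|g\|_1\le3\sqrt{\Delta/(dL_0)}\cdot\sqrt d\,\|g\|_2=3\sqrt{b\Delta}\le3\Delta/4\le\Delta-b,
\]
so on this event the iterates never leave the half-space.
\end{proof}

\begin{lemma}[Imitating a Mixture]\label{lem:mix}
Let honest messages have law $P$, and let $\nu=(1-\beta)P+\beta P'$ for some law $P'$. Let $\bar A$ be the expectation of $A$ on $Q$ independent messages of law $\nu$, and let $\rho=\Prob[\Bin(Q,\beta)>B]$. For every $g$, some fixed set of $B$ adversaries can ensure $\E\ip gA\le\ip g{\bar A}+2\rho\|g\|_1$.
\end{lemma}

\begin{proof}
Choose $\calB$ uniformly. The adversaries draw $J\sim\Bin(Q,\beta)$. A uniform subset of $\min\{J,B\}$ of them send independent samples of $P'$, and the others send independent samples of $P$. Given $J\le B$, this subset is a uniform $J$-subset of all workers. Hence the joint law of the messages is within total variation $\rho$ of $\nu^{\otimes Q}$. The inequality thus holds on average over $\calB$, and so for some $\calB$.
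\end{proof}

\begin{theorem}[Lower Bounds for Stateless Rules]\label{thm:lower}
Let $A$ be any stateless rule.
\begin{itemize}
\item[(a)] If $d\ge24\ln(32K)$, then with independent standard Gaussian noise, $A$ stalls at level
\[
\frac12\sqrt{\frac\alpha Q}\,\frac{\|\sigma\|_1}{\sqrt n}.
\]
\item[(b)] If $K\le4^B$, then for \emph{every} correlation matrix $R$, with noise $\mathcal N(0,R)$, $A$ stalls at level
\[
\frac\alpha{8\sqrt{r_R}}\,\frac{\|\sigma\|_1}{\sqrt n}.
\]
\item[(c)] If $K\le4^B$, $n=1$ and $1\le r\le d/2$, then with some noise of sign dimension at least $r$, $A$ stalls at level $\frac17\min\{\alpha,\sqrt{\alpha/r}\}\|\sigma\|_1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We build a random gradient and an attack for which the conditional mean of the gradient, given all the messages, is zero. We take $n=1$; for general $n$, divide the gradient and the messages by $\sqrt n$.

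Let $\tau^2=\alpha/Q$ and choose $\calB$ uniformly. Define $c\in\R^Q$ by $c_w=\tau^2$ for honest $w$ and $c_w=-\tau^2M/B$ for $w\in\calB$. Then
\[
\ip c\one=0,\qquad \E c=0,\qquad\|c\|_2^2=\tau^4MQ/B=(1-\alpha)\tau^2 .
\]
Independently of $\calB$, let $Y$ be a $Q\times d$ matrix with independent $\mathcal N(0,I+\tau^2\one\one^\top)$ columns, and let $Z\sim\mathcal N(0,I_d)$ be independent of both. Set
\[
g=Y^\top c+\tau\sqrt\alpha\,Z .
\]
Given $\calB$, all these variables are jointly Gaussian and independent across coordinates, with $\Var g_i=\tau^2$ and $\Cov(g_i,Y_{w,i})=c_w$. For honest $w,w'$ it follows that
\[
\Cov(Y_{w,i}-g_i,\ g_i)=0,\qquad\Cov(Y_{w,i}-g_i,\ Y_{w',i}-g_i)=\one_{\{w=w'\}} .
\]
Thus $g\sim\mathcal N(0,\tau^2I_d)$ and, given $(g,\calB)$, the honest rows of $Y$ are independent $\mathcal N(g,I_d)$ vectors, as honest messages must be. The adversaries know $g$ and these rows, so they can draw their own rows from the conditional Gaussian law. The server then receives $Y$, and $\E[g\mid Y]=Y^\top\E c=0$.

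Let $\psi(g,\calB)=\E[\ip g{A(Y)}\mid g,\calB]$. We have shown that $\E\psi=0$, and clearly $|\psi|\le\|g\|_1$. Let
\[
\calT=\{\|g\|_1\ge\tau d/2,\ \|g\|_2\le2\tau\sqrt d\}.
\]
Since $\E\|g\|_1=\sqrt{2/\pi}\,\tau d$, Gaussian concentration for Lipschitz functions gives $\Prob(\calT^c)\le\exp(-d/23)+\exp(-d/2)\le1/(16K)$. By the Cauchy--Schwarz inequality and $\E\|g\|_1^2\le\tau^2d^2$,
\[
\E[\psi\one_\calT]=-\E[\psi\one_{\calT^c}]\le\frac{\tau d}{4\sqrt K}<\frac{\E[\|g\|_1\one_\calT]}{\sqrt K}.
\]
So $\psi(g,\calB)\le\|g\|_1/\sqrt K$ for some fixed $g\in\calT$ and some fixed $\calB$. Since $\|g\|_2^2\le4\tau^2d\le d$, Lemma~\ref{lem:stall} applies.

For (b) and (c), let $\beta=\alpha/6$. Then $\rho\le\binom Q{B+1}\beta^{B+1}\le2^{-B-1}$, so $2\rho\le1/\sqrt K$. Suppose that the honest laws $P_+$ and $P_-$ at gradients $g$ and $-g$ are within total variation $\beta$. The measure $(1-\beta)\max\{P_+,P_-\}$ has mass at most $1-\beta^2$, so some probability law $\nu$ dominates it. Lemma~\ref{lem:mix} applies to both $P_+$ and $P_-$ with this $\nu$, and one of $\ip{\pm g}{\bar A}$ is non-positive. By Lemma~\ref{lem:stall}, $A$ stalls at level $\|g\|_1$, provided $\|g\|_2^2\le d/n$. It remains to exhibit $P_\pm$.

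(b) Let $u\in\calU$ maximize $u^\top Ru$, and set $g=\beta Ru/\sqrt{n\,u^\top Ru}$. The laws $\mathcal N(\pm g,R/n)$ are at total variation $2F(\beta)-1\le\beta$. Moreover $\|g\|_2^2\le\|R\|_{\rm op}/n\le d/n$, and
\[
\|g\|_1\ge\ip ug=\beta\sqrt{\frac{u^\top Ru}n}=\frac\alpha6\sqrt{\frac2\pi}\frac d{\sqrt{nr_R}}\ge\frac{\alpha d}{8\sqrt{nr_R}} .
\]

(c) Let $\epsilon=\min\{\beta,\sqrt{\beta/(8r)}\}\ge\frac17\min\{\alpha,\sqrt{\alpha/r}\}$ and $g=\epsilon\one$. To sample $P_+$, draw a hidden bit that equals $1$ with probability $\beta$. Given the bit, the coordinates are independent. If it is $0$, each is uniform on $[-1+\epsilon,1-\epsilon]$. If it is $1$, each is uniform on $[1-\epsilon,1+\epsilon]$ with probability $\epsilon/\beta$, and on $[-1+\epsilon,1-\epsilon]$ otherwise. Every marginal is then uniform on $[\epsilon-1,\epsilon+1]$, so the noise is symmetric and unimodal with variance $1/3$. Let $P_-$ be the mirror image of $P_+$. The two laws agree when the bit is $0$, so they are within total variation $\beta$.

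At any $x$, the two conditional means of a sign $s_i$ differ by at most $2\epsilon/\beta$. The law of total variance gives $\Var\ip us\le d+\beta(2d\epsilon/\beta)^2\le d^2/r$ for $u\in\calU$. So the sign dimension is at least $r$.
\end{proof}

\paragraph{Optimality of the Screened Vote.} Every $r\in[1,d/2]$ equals $r_R$ for some convex combination $R$ of $I$ and $\one\one^\top$. With $L_0\Delta=16d/n$, the first term of~\eqref{eq:main} is $8\|\sigma\|_1/\sqrt{nK}$. For fixed $\alpha$ it is negligible once $K\gg Q$, which the conditions on $K$ permit when $Q$ and $d/\ln Q$ are large. Parts (a) and (b) then show that the noise term of~\eqref{eq:main} is optimal up to a factor that depends only on $\alpha$. Part (b) holds for each correlation matrix separately, even if the rule knows it. Part (c) shows that the shape $\min\{\alpha,\sqrt{\alpha/r}\}$ is also right as $\alpha\to0$.

\medskip
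It remains to explain why Theorem~\ref{thm:main} has two modes.

\begin{theorem}[No Adaptation Beyond One Third]\label{thm:third}
Let $1/3<\alpha<1/2$, $n=1$ and $Q(3\alpha-1)^2\ge9\ln(4K)$. Every stateless rule whose inputs are sign vectors does at least one of the following:
\begin{itemize}
\item[(1)] it stalls at level $\frac34(3\alpha-1)\|\sigma\|_1$ with independent standard Gaussian noise;
\item[(2)] it stalls at level $\frac15\sqrt{L_0\Delta}$ with noise of arbitrarily small variance.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\beta=(\alpha+1/3)/2\in(1/3,5/12)$. Hoeffding's inequality gives $\rho\le\exp(-Q(3\alpha-1)^2/18)\le1/(2\sqrt K)$. Let $P$ be the law on $\{\pm1\}^d$ with independent coordinates, each equal to $-1$ with probability $\beta/(1-\beta)$. Let $\nu$ be the mixture of $P$, with weight $1-\beta$, and the point mass at $\one$, with weight $\beta$. Define $\bar A$ as in Lemma~\ref{lem:mix}.

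\emph{Case 1: $\bar A_i\ge0$ for all $i$.} Choose $\epsilon$ with $F(\epsilon)=\beta/(1-\beta)<5/7$. Then $0<\epsilon<1$ and
\[
\epsilon\ge2F(\epsilon)-1=\frac{3\beta-1}{1-\beta}\ge\frac34(3\alpha-1).
\]
At $g=-\epsilon\one$, with independent standard Gaussian noise, honest signs have law $P$. Since $\ip g{\bar A}\le0$, Lemmas~\ref{lem:mix} and~\ref{lem:stall} give (1).

\emph{Case 2: $\bar A_i<0$ for some $i$.} Under $\nu$, the event $s_i=-1$ has probability exactly $\beta$. So $\nu$ is also a mixture that gives weight $1-\beta$ to $P^{(i)}=\nu(\,\cdot\mid s_i=1)$. We realize $P^{(i)}$ as an honest law.

Fix a small $\varsigma>0$. Set $g_i=\frac15\sqrt{L_0\Delta}$, and $g_l=\varsigma\,\E_{P^{(i)}}[s_l]$ for $l\ne i$. Draw $s\sim P^{(i)}$ and put $\tilde g_i=g_i$. For $l\ne i$, draw $\tilde g_l$ uniformly from the part of $[g_l-\varsigma,g_l+\varsigma]$ that has sign $s_l$. The positive part has relative length $(1+\E s_l)/2=\Prob[s_l=1]$, so $\tilde g_l$ is uniform on the whole interval. The noise $\tilde g-g$ is therefore symmetric and unimodal in each coordinate, with variance at most $\varsigma^2$, and $\sign(\tilde g)$ has law $P^{(i)}$.

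For small enough $\varsigma$, we have $\ip g{\bar A}\le g_i\bar A_i+d\varsigma\le0$ and $16\|g\|_2^2\le L_0\Delta$. Lemmas~\ref{lem:mix} and~\ref{lem:stall} give (2).
\end{proof}

\paragraph{Sharpness of the Threshold.} Fix $\alpha>1/3$, and let $Q=d\to\infty$ with $K=L_0\Delta=d^3$. A rule that satisfied a bound of the form~\eqref{eq:main} without knowing $r$ would achieve $O(\sqrt d)$ with independent noise and $O(d)$ with arbitrary noise. Alternatives (1) and (2) have levels of order $d$ and $d^{3/2}$ respectively, so no such rule exists.

\section{Comparative Analysis}\label{sec:compare}

\subsection{Guarantees for Sign-Based Methods}

\begin{table}[ht]
\centering\small
\caption{Noise terms in units of $\|\sigma\|_1/\sqrt n$, up to constants, for $\alpha$ bounded away from $1/2$.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Result & Rule & Adversaries & Noise term\\
\midrule
\cite{bzaa} & majority & blind & $Q^{-1/2}$\\
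\cite{am,mmse} & majority & omniscient, $\alpha<1-1/(2p)$ & $c(\alpha,p)\,Q^{-1/2}$\\
\cite{pde} & majority & omniscient & $1$\\
Proposition~\ref{prop:mv} & majority & omniscient & $Q^{-1/2}+\alpha$\\
Theorem~\ref{thm:main} & screened & omniscient & $Q^{-1/2}+\min\{\alpha,\sqrt{\alpha/r}\}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} summarizes the comparison. The closest work is~\cite{pde}, which already covers every $\alpha<1/2$ and does not need Assumption~\ref{a4}. Its noise term carries the factor $(Q-B)/(\lceil Q/2\rceil-B)\ge1$. For fixed $\alpha$, we match this order without Assumption~\ref{a4}. We improve it by a factor of order $\sqrt{\min\{Q,r\}}$ under Assumption~\ref{a4}, or under a third moment bound when $n$ is large.

This does not contradict the optimality of majority vote proved in~\cite{pde}. That result concerns a ratio maximized over all inputs, and the maximum is already attained in dimension one. Our lower bounds agree that the term $\alpha$ cannot be improved when $r=1$. The gain appears when honest votes vary in many directions, which the worst-case ratio does not detect.

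Weighted sign votes have been proposed before. Jin et al.~\cite{jin20} weight workers by a credit accumulated over rounds, and Park and Lee~\cite{park} estimate each worker's error probability to counter sign-flipping attacks. The analysis in~\cite{jin24} covers heterogeneous data and describes attackers by their probability of sending a wrong sign. Our weights are computed from a single round and are valid against arbitrary collusion.

\subsection{Relation to Robust Statistics}

The screening loop is an instance of the filtering method of Diakonikolas et al.~\cite{dkklms}, who also treat binary product distributions. Robust estimation in general norms is studied in~\cite{scv}, and Jain and Orlitsky~\cite{jo} combine a filter with a Grothendieck-type relaxation to obtain $\ell_1$ guarantees. Grouping workers goes back at least to~\cite{csx}. Lemma~\ref{lem:spread} follows the argument of Lugosi and Mendelson~\cite{lm}, whose median-of-means estimator has an error of the same form. Filters have also been applied to full-precision gradients under spectral conditions on the noise~\cite{sx,dd}. We claim none of these ideas. What we add on the algorithmic side is a one-bit rule that is accurate on contested coordinates and safe on nearly unanimous ones, up to the breakdown point and with no logarithmic loss.

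Parts (b) and (c) of Theorem~\ref{thm:lower} use the standard mixture argument for contaminated data~\cite{cgr}, applied to distributed learning in~\cite{yin,khj}. Attacks on the inner product between the update and the gradient were designed for particular rules in~\cite{xkg}. The value $1/3$ arises from the same balance, a point mass against half of the clean mass, as the breakdown point of the halfspace median~\cite{dg}. To our knowledge, the attack in Theorem~\ref{thm:lower}(a) and the adaptation threshold in Theorem~\ref{thm:third} are new.

\section{Conclusion}\label{sec:conclusion}

The signs sent by signSGD workers carry enough information to retain the linear speedup against any fixed omniscient minority, once the effective dimension of the noise reaches the number of adversaries. Majority vote loses this information by treating each coordinate separately. The screened vote recovers it at the optimal order, and it needs no knowledge of the effective dimension when fewer than a third of the workers are adversarial.

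\paragraph{Limitations.} The screened vote improves on majority vote only when $r$ is large compared with $1/\alpha$, and we have not measured $r$ on real models or run experiments. Our constants are not optimized, and the semidefinite programs would be expensive for large models. The server needs the noise levels $\sigma_i$, although only up to a common factor in agnostic mode. Theorems~\ref{thm:lower} and~\ref{thm:third} concern stateless rules with bounded output, at the stated learning rates and horizons. They do not apply to methods that use history~\cite{aal,khj}. Theorems~\ref{thm:lower}(c) and~\ref{thm:third} are proved for $n=1$. Adaptation at exactly $\alpha=1/3$ and the case of heterogeneous data remain open.

\begin{thebibliography}{99}
\small
\bibitem{am} J.~Akoun and S.~Meyer. SignSGD: Fault-tolerance to blind and Byzantine adversaries. arXiv:2202.02085, 2022.
\bibitem{aal} D.~Alistarh, Z.~Allen-Zhu and J.~Li. Byzantine stochastic gradient descent. \emph{NeurIPS}, 2018.
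\bibitem{an} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 2006.
\bibitem{bwaa} J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli and A.~Anandkumar. signSGD: Compressed optimisation for non-convex problems. \emph{ICML}, 2018.
\bibitem{bzaa} J.~Bernstein, J.~Zhao, K.~Azizzadenesheli and A.~Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. \emph{ICLR}, 2019.
\bibitem{krum} P.~Blanchard, E.~M.~El Mhamdi, R.~Guerraoui and J.~Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. \emph{NeurIPS}, 2017.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cgr} M.~Chen, C.~Gao and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 2018.
\bibitem{csx} Y.~Chen, L.~Su and J.~Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2017.
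\bibitem{dd} D.~Data and S.~Diggavi. Byzantine-resilient SGD in high dimensions on heterogeneous data. \emph{ISIT}, 2021.
\bibitem{dj} S.~Dharmadhikari and K.~Joag-Dev. \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.
\bibitem{dkklms} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and A.~Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{dg} D.~Donoho and M.~Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.}, 1992.
\bibitem{jo} A.~Jain and A.~Orlitsky. Optimal robust learning of discrete distributions from batches. \emph{ICML}, 2020.
\bibitem{jin20} R.~Jin, Y.~Huang, X.~He, H.~Dai and T.~Wu. Stochastic-sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940, 2020.
\bibitem{jin24} R.~Jin, Y.~Liu, Y.~Huang, X.~He, T.~Wu and H.~Dai. Sign-based gradient descent with heterogeneous data: Convergence and Byzantine resilience. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 2024.
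\bibitem{khj} S.~P.~Karimireddy, L.~He and M.~Jaggi. Learning from history for Byzantine robust optimization. \emph{ICML}, 2021.
\bibitem{lamport} L.~Lamport, R.~Shostak and M.~Pease. The Byzantine generals problem. \emph{ACM Trans. Program. Lang. Syst.}, 1982.
\bibitem{lm} G.~Lugosi and S.~Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields}, 2019.
\bibitem{mmse} E.~Mengoli, L.~Moll, V.~Strozzi and E.-M.~El-Mhamdi. On the Byzantine fault tolerance of signSGD with majority vote. arXiv:2502.19170, 2025.
\bibitem{nes} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 1998.
\bibitem{park} C.~Park and N.~Lee. SignSGD with federated defense: Harnessing adversarial attacks through gradient sign decoding. arXiv:2402.01340, 2024.
\bibitem{pde} H.~Paz, A.~Danjou and E.~M.~El Mhamdi. Robust binary-compressed communication in distributed learning and the optimality of SignSGD. arXiv:2612.02170, 2026.
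\bibitem{scv} J.~Steinhardt, M.~Charikar and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem{sx} L.~Su and J.~Xu. Securing distributed gradient descent in high dimensional statistical learning. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2019.
\bibitem{xkg} C.~Xie, O.~Koyejo and I.~Gupta. Fall of empires: Breaking Byzantine-tolerant SGD by inner product manipulation. \emph{UAI}, 2019.
\bibitem{yin} D.~Yin, Y.~Chen, K.~Ramchandran and P.~Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. \emph{ICML}, 2018.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:r}: Values of the Sign Dimension}\label{app:r}

\begin{proof}
The first claim follows from $|\ip us|\le\|\sigma\|_1$. For independent coordinates, $\Var\ip us\le\sum_iu_i^2\le\|\sigma\|_2^2$.

In the Gaussian case, $s_i$ is a function of the $i$th coordinate of an $\mathcal N(0,R)$ vector. Let $h_{i,k}$ be its coefficients in the orthonormal Hermite basis. Then $\sum_{k\ge1}h_{i,k}^2\le1$ and $\Cov(s_i,s_l)=\sum_{k\ge1}h_{i,k}h_{l,k}R_{il}^k$. Hence
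\[
\Var\ip us=\sum_{i,l}R_{il}X_{il},\qquad X_{il}=u_iu_l\sum_{k\ge1}h_{i,k}h_{l,k}R_{il}^{k-1}.
\]
The matrix $X$ is positive semidefinite by the Schur product theorem, and $X_{ii}\le\sigma_i^2$. The $\pi/2$ theorem~\cite{nes} states that, for such $X$ and positive semidefinite $R$, $\sum_{i,l}R_{il}X_{il}\le\frac\pi2\max_{v\in\calU}v^\top Rv$. This is the third claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:mv}: Noise Term of Plain Majority Vote}\label{app:mv}

\begin{proof}
\emph{Upper bound.} A wrong coordinate has $\varepsilon_i\bar s_i\le B/M\le2\alpha$. Lemma~\ref{lem:cost} therefore applies on the whole probability space, with $\kappa=1-2\alpha$ and $e_i=2\alpha$. Insert its bound into~\eqref{eq:descent} and sum over $k$.

\emph{Lower bound.} Let $\epsilon=\alpha/(2\sqrt n)$, $b=\epsilon/L_0$ and $f(x)=\epsilon\sum_i\varphi_b(x_i+b)$. This function is $L_0$-smooth and non-negative, and $f(0)=d\epsilon^2/(2L_0)\le\Delta$. We have $|g_i|\le\epsilon$ everywhere, and $g_i=\epsilon$ when $x_i\ge0$.

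Fix a coordinate, and let $p$ be the probability that an honest worker votes $+1$. Then $p\le F(\alpha/2)\le\frac12+\frac\alpha4$, so
\[
\frac p{1-p}\le\frac{2+\alpha}{2-\alpha}\le\frac{1-\alpha}{1-2\alpha}=\frac M{M-B}.
\]
Let $V\sim\Bin(M,p)$ count the honest votes for $+1$. For $Q/2<v\le M$,
\[
\frac{\Prob[V=v]}{\Prob[V=Q-v]}=\Big(\frac p{1-p}\Big)^{2v-Q}\prod_{l=Q-v+1}^v\frac{M-l+1}l=\prod_{l=Q-v+1}^v\Big(\frac p{1-p}\cdot\frac{l-B}l\Big)\le1 .
\]
The second equality reindexes the numerators by $l\mapsto Q+1-l$, and the inequality uses $l\le M$. Hence $\Prob[V>Q/2]\le\Prob[V<Q/2]$.

So if all adversaries vote $-1$, the majority is $+1$ with probability at most $1/2$. Symmetrically, if they all vote $+1$, this probability is at least $1/2$. By randomizing between the two options, they make the outcome a fair sign given the past. They do this in every coordinate and every round. Each coordinate of $x_k$ is then symmetric about $0$, so it is non-negative with probability at least $1/2$. Therefore $\E\|g_k\|_1\ge d\epsilon/2=\alpha\|\sigma\|_1/(4\sqrt n)$.
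\end{proof}

\end{document}
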